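# On tolerance beyond invariant controllers: polynomial delay for safety properties under bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of a controller is the family of maximal sets of extra environment transitions under which it still enforces its property. Meira-Góes, Kang, Lafortune, and Tripakis proved that this family has a single, efficiently computable element when the property is an invariance property and the controller is invariant. In this paper, we treat every finite-memory controller and every regular safety property, where the family can be exponentially large. Let $n$ be the number of possible transitions and $k$ the joint memory size of the controller and the property monitor. We list the tolerance with delay $2^{O(k2^k)}n^3$ after preprocessing time $n^{2^{O(k)}}$, which is polynomial delay for each fixed $k$. The method also lists safe environmental envelopes, for which the previous bound is exponential in the number of states even when $k$ is fixed. We then show that both remaining assumptions matter. Deciding whether the tolerance has a single element is coNP-complete for invariance properties with logarithmic memory, and for termination with constant memory. Under the Exponential Time Hypothesis, the exponent $2^{O(k)}$ for computing tolerance cannot be lowered to $2^{o(k)}$.

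## 1 Introduction

A controller is verified against a model of its environment, and the real environment may have transitions that the model omits. A designer therefore wants to know which sets of extra transitions leave the controller correct. Meira-Góes et al. [1] call such sets *tolerable perturbations*. They define the *tolerance* $\Delta$ of a controller as the family of maximal ones.

Their main theorem [1, Theorem 1] shows that $\Delta$ has exactly one element, and gives a formula for it, under two assumptions. The property must be an invariance property. The controller must be *invariant*: after any history, even one that the model cannot produce, it enables only actions whose modeled successors are safe. These assumptions exclude requirements on the order of events, as well as controllers that misbehave after an unexpected history.

Later work [2] handles regular safety properties for a variant of tolerance, the *safety envelope*. Its algorithm ranges over the subsets of a product system. The stated bound is $O(2^{k|Q|})$, where $Q$ is the set of environment states and $k$ is the joint memory size of the controller and the property. Recent work still identifies this cost as a main obstacle [3].

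Some exponential cost is unavoidable, because the answer can be exponentially large. This suggests the following question: *can the maximal tolerable perturbations be produced one after another, each in polynomial time?*

In this paper, we show that they can for safety properties, whenever $k$ is bounded. For each maximal perturbation we identify a subset whose size depends only on $k$. Starting from any maximal perturbation that contains this subset, three simple operations lead to the desired one.

Our contributions are the following:

- We extend the formula of [1, Theorem 1] to all finite-memory controllers and regular safety properties. For every fixed $k$, we list $\Delta$ after polynomial preprocessing with delay cubic in the number of possible transitions (Theorem 1).
- We obtain the same bounds for the safety envelopes of [2], including those with environment constraints (Corollary 1).
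- We prove that, under the Exponential Time Hypothesis, the preprocessing exponent for $\Delta$ must grow exponentially with $k$, even for invariance properties (Theorem 2).
- We prove that, unless $\mathsf P=\mathsf{NP}$, Theorem 1 does not extend to all liveness properties, even with constant memory (Theorem 2).

All proofs are in the appendix.

## 2 Motivating example

Consider a network of $\nu\ge2$ routers. A packet may originate at any router, and the controller always permits forwarding. The requirement is that no packet is forwarded twice. The nominal model has no links, and a perturbation is a set of unplanned links.

A set of links is tolerable exactly when no router is both the head of a link and the tail of a link. A maximal tolerable set therefore splits the routers into a nonempty set of senders and a nonempty set of receivers, and contains all links from the former to the latter. There are $2^\nu-2$ such sets, although the controller is memoryless.

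Now suppose that the nominal model already has links, which fix the roles of all but $j<\nu$ routers. Only $2^j$ maximal sets remain, however large the network is. We want a method whose running time follows this number, and which returns the first few sets quickly when there are many.

## 3 Preliminaries

We use the model of [1].

**Labeled transition systems.** An LTS is a tuple $T=\langle Q,Act,R,I\rangle$ with finite sets of states $Q$ and actions $Act$, transitions $R\subseteq Q\times Act\times Q$, and a nonempty set of initial states $I\subseteq Q$. A *run* is a finite or infinite sequence $x_0a_0x_1a_1\dots$ with $x_0\in I$ and $(x_i,a_i,x_{i+1})\in R$. Its *path* is its sequence of states.

We call a pair $p=(q,a)$ a *port*, and write the transition $(q,a,q')$ also as $(p,q')$. The number of possible transitions is $n=|Q|^2|Act|$, and we assume $n\ge2$.

**Control strategy.** A controller is a function $f:Q^+\to2^{Act}$. The runs of $T|f$ are the runs of $T$ with $a_i\in f(x_0\dots x_i)$ for all $i$.

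The controller has *memory* $M$ if there are $m_0\in M$, $u:M\times Q\to M$, and $o:M\times Q\to2^{Act}$ such that
$$f(x_0\dots x_i)=o(m_i,x_i),\qquad m_{i+1}=u(m_i,x_i).$$
A finite-memory controller is given by the tables of $u$ and $o$.

**Property.** A property is a set $P\subseteq Q^*\cup Q^\omega$. We write $T|f\models P$ if all paths of $T|f$ lie in $P$, and we assume this throughout.

A *monitor* is a complete deterministic automaton over $Q$ with an absorbing error state and a set $N$ of other states, one of which is initial. It defines the *safety property* of all sequences with no prefix that leads to the error state. The property is *regular* if $N$ is finite [4]. An *invariance property* $Q_{inv}^*\cup Q_{inv}^\omega$ has a monitor with $|N|=1$.

The *joint memory* is $K=M\times N$, and its size is $k=|K|$.

**Tolerance.** A *perturbation* is a set $d\subseteq Q\times Act\times Q$. Let $T_d=\langle Q,Act,R\cup d,I\rangle$. The perturbation is *tolerable* if $T_d|f\models P$.

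Write $Runs(d)$ for the runs of $T_d|f$, and $\mathrm{act}(d)$ for the set of transitions that occur in them. Then
$$Runs(d)\subseteq Runs(d')\iff \mathrm{act}(d)\subseteq d'\cup R.\tag{1}$$
Subsets of tolerable perturbations are tolerable, and adding $R$ does not affect tolerability.

**Definition 1 ([1]).** Write $d\preceq d'$ if either $Runs(d)\subsetneq Runs(d')$, or $Runs(d)=Runs(d')$ and $d\subseteq d'$. The *tolerance* $\Delta$ is the set of $\preceq$-maximal tolerable perturbations.

This is the order as explained in the text following Definition 4 of [1]. Note that $d\subseteq d'$ implies $d\preceq d'$. We write $\Delta^\subseteq$ for the set of inclusion-maximal tolerable perturbations, which is the notion of maximality used in [2].

## 4 Tolerance with respect to safety properties

In this section, $P$ is a safety property given by a monitor.

### 4.1 Cuts

We first express tolerability as a reachability condition.

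**Definition 2.** The directed graph $H$ has a start node $\sigma$, an error node $\varepsilon$, and nodes $\mathrm{in}(q,\mu)$ and $\mathrm{out}(p,\mu)$ for every state $q$, port $p$, and $\mu\in K$. It has the following edges.

1. $\sigma\to\mathrm{in}(q,\mu_0)$ for $q\in I$, where $\mu_0$ is the initial joint memory value.
2. $\mathrm{in}(q,\mu)\to\varepsilon$ if reading $q$ from $\mu$ takes the monitor to its error state.
3. Otherwise, $\mathrm{in}(q,\mu)\to\mathrm{out}((q,a),\mu')$ for each action $a$ enabled on reading $q$ from $\mu$, where $\mu'$ is the updated joint memory value.
4. $\mathrm{out}(p,\mu)\to\mathrm{in}(q,\mu)$ for all $(p,q)\in R$ and $\mu\in K$.

The graph $H_d$ has in addition the edges of type 4 for all $(p,q)\in d$. The set of nodes reachable from $\sigma$ in $H_d$ is denoted by $X_d$.

Paths from $\sigma$ in $H_d$ follow the runs of $T_d|f$ up to the first violation. Hence $d$ is tolerable if and only if $\varepsilon\notin X_d$.

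We write $x\leadsto y$ if $H$ has a path, possibly of length zero, from $x$ to $y$. For a node set $Z$, let ${\uparrow}Z$ be the set of nodes reachable from $Z$, and ${\downarrow}Z$ the set of nodes that reach $Z$. These three symbols always refer to the unperturbed graph $H$.

**Definition 3.** A *cut* is a node set $X$ with $\sigma\in X$, $\varepsilon\notin X$, and ${\uparrow}X=X$. It assigns *labels* to ports and states,
$$S_X(p)=\{\mu\mid\mathrm{out}(p,\mu)\in X\},\qquad U_X(q)=\{\mu\mid\mathrm{in}(q,\mu)\in X\},$$
and it defines the perturbation
$$\lceil X\rceil=\{(p,q)\mid S_X(p)\subseteq U_X(q)\}.$$

The union of two cuts is a cut. For tolerable $d$, we abbreviate $S_{X_d}$ and $U_{X_d}$ to $S_d$ and $U_d$. A port $p$ is *live for $d$* if $S_d(p)\ne\emptyset$. Then
$$\mathrm{act}(d)=\{(p,q)\in d\cup R\mid p\text{ is live for }d\}.\tag{2}$$

*Remark 1.* To treat $\Delta^\subseteq$ in place of $\Delta$, declare every port live, take (2) as the definition of $\mathrm{act}$, and read $\preceq$ as $\subseteq$. We call this the *inclusion convention*. Lemmas 1–3 and Theorem 1 are proved under both conventions. Proposition 1 and Section 5 concern $\Delta$ only.

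**Lemma 1.**

(a) *If $X$ is a cut, then $R\subseteq\lceil X\rceil$, and every $d\subseteq\lceil X\rceil$ is tolerable with $X_d\subseteq X$.*

(b) *If $d$ is tolerable, then $X_d$ is a cut, $d\subseteq\lceil X_d\rceil$, and $X_{\mathrm{act}(d)}=X_d=X_{\lceil X_d\rceil}$.*

Cuts play the role of the meta-controllers of [2], where perturbations were already obtained from closed subsets of a product system.

*Example 1.* In Section 2, the monitor counts the states read so far, so $K=\{0,1,2\}$. Let $d$ be maximal. A sender has state label $\{0\}$ and port label $\{1\}$. A receiver has state label $\{0,1\}$ and port label $\{1,2\}$. The inclusion in Definition 3 holds exactly for links from senders to receivers.

### 4.2 Maximal tolerable perturbations

The next lemma replaces the comparison of runs by a condition on transitions.

**Lemma 2.** *A tolerable $d$ belongs to $\Delta$ if and only if every tolerable $d'\supseteq\mathrm{act}(d)$ is a subset of $d$. In that case $d=\lceil X_d\rceil$.*

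One element of $\Delta$ can now be found greedily. For tolerable $e$, the procedure $\mathrm{Complete}(e)$ starts with $g=\mathrm{act}(e)$. As long as there is a transition $t\notin g$ whose port is live for $g$ and for which $g\cup\{t\}$ is tolerable, it adds such a $t$ to $g$. It then returns $\lceil X_g\rceil$.

**Lemma 3.** *For finite $K$ and tolerable $e$, $\mathrm{Complete}(e)$ takes time $O(kn^2)$ and returns an element of $\Delta$ that contains $\mathrm{act}(e)$. If $e\in\Delta$, it returns $e$.*

Lemma 2 also gives the uniqueness theorem of [1]. Call a state $q$ *doomed* if $\mathrm{in}(q,\mu)\leadsto\varepsilon$ for every $\mu\in K$.

**Proposition 1.** *Let $K$ be finite or infinite. Suppose that every state $q$ with $\mathrm{in}(q,\mu)\leadsto\varepsilon$ for some $\mu$ is doomed. Let $\Omega$ be the set of all transitions into states that are not doomed. Then $\Omega$ is tolerable, and the only element of $\Delta$ is*
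$$(Q\times Act\times Q)\setminus\{(p,q)\mid p\text{ is live for }\Omega\text{ and }q\text{ is doomed}\}.$$

For an invariance property and an invariant controller, take $M=Q^*$. The hypothesis then holds, and the doomed states are those outside $Q_{inv}$. This is [1, Theorem 1]. In general the hypothesis fails, since entering a state can be harmless with one memory value and fatal with another.

### 4.3 Computing tolerance for safety properties

**Problem 1.** Given $T$, a finite-memory controller $f$, and a regular safety property $P$ with $T|f\models P$, list the elements of $\Delta$.

The *delay* of a listing algorithm is the longest time, after preprocessing, that it takes to produce the next output or to halt. Our algorithm moves between elements of $\Delta$ by modifying their cuts.

**Definition 4.** The *candidates* of $d\in\Delta$ are the following node sets.

- *Grow:* $X_d\cup{\uparrow}\{\mathrm{in}(q,\mu)\mid\mu\in W\}$, for each state $q$ and each $W\subseteq K$.
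- *Shrink:* $X_d\setminus{\downarrow}\{\mathrm{out}(p,\mu)\mid\mu\in W\}$, for each port $p$ and each $W\subseteq K$.
- *Relabel:* ${\uparrow}\big(\{\sigma\}\cup\{\mathrm{in}(q,\mu)\mid q\in Q,\ \mu\in\theta(U_d(q))\}\big)$, for each function $\theta:2^K\to2^K$.

**Algorithm 1.** Keep a queue, and never insert the same perturbation twice.

1. *Preprocessing.* For each tolerable $b$ with $|b|\le8k^416^k$, insert $\mathrm{Complete}(b)$.
2. *Listing.* While the queue is nonempty, remove an element $d$ and output it. For each candidate $Y$ of $d$ that is a cut, insert $\mathrm{Complete}(\lceil Y\rceil)$.

**Theorem 1.** *Let $f$ be a finite-memory controller and $P$ a regular safety property, with joint memory size $k$ and $T|f\models P$. Every element of $\Delta$ has the form $\lceil X\rceil$ for a cut $X$. Algorithm 1 outputs exactly the elements of $\Delta$, each once, with preprocessing time $n^{2^{O(k)}}$ and delay $2^{O(k2^k)}n^3$. Its total time is therefore*
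$$n^{2^{O(k)}}+2^{O(k2^k)}\,n^3\,|\Delta|.$$
*Under the inclusion convention, the same statements hold for $\Delta^\subseteq$.*

The degree of the delay does not depend on $k$. Stopping at the second output decides whether $|\Delta|=1$ in time $n^{2^{O(k)}}$.

The idea of the proof is as follows. A target $d^*\in\Delta$ divides the ports, and likewise the states, into at most $2^k$ classes according to their labels. We keep a few representatives of each class, enough to witness every way in which $H$ connects two classes. The transitions of $d^*$ between representatives form a small set $b$, so preprocessing finds some $d\in\Delta$ that contains $b$. Grow and Shrink steps then acquire the transitions of $d^*$ that start or end at a representative, without losing those acquired earlier. At that point the labels of the current perturbation determine the cut of $d^*$, and one Relabel step produces it.

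In [2], controllers and properties are deterministic LTSs that read actions, and the perturbed environment must also satisfy a safety constraint. Only the graph $H$ has to change.

**Corollary 1.** *In the setting of [2], let $Q_C$, $Q_P$, and $Q_{env}$ be the state sets of the controller, the safety property, and the environment constraint, with error states included. The safety envelope can be listed within the bounds of Theorem 1, with $k=|Q_C|(|Q_P|-1)+|Q_{env}|$.*

## 5 Limits on computing tolerance

Theorem 1 is polynomial only when $k$ is bounded, and it covers only safety properties. To examine these two restrictions, we ask when the conclusion of [1, Theorem 1] holds.

**Problem 2.** Given $T$, a finite-memory controller $f$, and a property $P$ with $T|f\models P$, decide whether $|\Delta|=1$.

**Lemma 4.** *For any controller and property with $T|f\models P$, we have $|\Delta|=1$ if and only if $\mathrm{act}(d_1)\cup\mathrm{act}(d_2)$ is tolerable for all tolerable $d_1,d_2$.*

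We consider invariance properties and the liveness property of *termination*, $P=Q^*$, which says that there is no infinite run. ETH denotes the Exponential Time Hypothesis.

**Theorem 2.** *Problem 2 is coNP-complete in each of the following cases.*

(a) *$P$ is an invariance property, there are three actions, and the controller has memory size $O(\log|Q|)$.*

(b) *$P=Q^*$, there are seven actions, and the controller has memory size $12$.*

*In neither case can $\Delta$ be computed in time polynomial in the input size and $|\Delta|$, unless $\mathsf P=\mathsf{NP}$. Moreover, under ETH, no algorithm computes $\Delta$ for all invariance properties and finite-memory controllers in time $g(k)\,(n|\Delta|)^{o(2^{k/3})}$ with $g$ computable.*

Together, Theorems 1 and 2 show that under ETH the best exponent for Problem 1 is $2^{\Theta(k)}$. Case (a) also shows that the invariant-controller assumption of [1] matters computationally. Without it, even recognizing uniqueness is hard.

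## 6 Related work

The closest works are [1] and [2]. The former supplies the model, the order $\preceq$, and the uniqueness theorem. For other regular properties, it checks every perturbation. The latter reduces the search for safety properties to the subsets of a product system, and Lemma 1 is a version of that reduction. Its bound is exponential in $|Q|$ regardless of the size of the answer. To our knowledge, neither an output-polynomial algorithm for bounded $k$ nor a hardness result was known for these problems.

Shih et al. [3] shrink the search space by first selecting a set of plausible transitions, and then examine all subsets of that set. Dony [11] studies deleted transitions and nonblocking behavior. Zhang et al. [12] describe robustness by sets of traces. These works address different questions from Problem 1.

Polynomial delay was formulated by Johnson et al. [5]. Lawler et al. [6] proved that the maximal sets of a general independence system cannot be listed in output-polynomial time unless $\mathsf P=\mathsf{NP}$. We use their argument of stopping a listing algorithm after a time limit.

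Listing solutions by repeatedly modifying and completing earlier ones is a standard technique [7]. Measuring progress by the overlap with a fixed target is the principle of proximity search [8], and keeping a few representatives of each type is common in parameterized algorithms [10]. What is new here is the choice of representatives and the proof that the three operations of Definition 4 reach every element of $\Delta$ from them.

## 7 Conclusion

We extended the efficient computation of tolerance to all regular safety properties and finite-memory controllers of bounded joint memory size. The single element of [1] becomes a family that can be listed with polynomial delay. Unless $\mathsf P=\mathsf{NP}$, neither the bound on memory nor the restriction to safety can simply be removed.

**Limitations and future work.** The preprocessing exponent is very large even for small $k$. The result is a complexity bound, and we have not implemented the algorithm. For invariant controllers and invariance properties, the method of [1] remains faster, and for large $k$ the bound of [2] can be smaller. Algorithm 1 stores all perturbations it has found, and it does not cover the variant in [3], where perturbations are confined to an arbitrary given set. Our lower bounds concern $\Delta$ and not $\Delta^\subseteq$. We also do not know whether the factor $2^{O(k2^k)}$ in the delay can be reduced.

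## Appendix

### Proof of Lemma 1

The inclusion $d\subseteq\lceil X\rceil$ says exactly that no edge $\mathrm{out}(p,\mu)\to\mathrm{in}(q,\mu)$ with $(p,q)\in d$ leaves $X$. No edge of $H$ leaves a cut, so (a) follows.

If $d$ is tolerable, then $X_d$ contains $\sigma$, omits $\varepsilon$, and is closed under the edges of $H_d$. It is therefore a cut with $d\subseteq\lceil X_d\rceil$. This gives $X_d\subseteq X_{\lceil X_d\rceil}$, and (a) gives the reverse inclusion. Finally, a transition whose port is not live contributes no edge that starts in $X_d$. Hence $X_{\mathrm{act}(d)}=X_d$. ∎

### Proof of Lemma 2

Let $d\in\Delta$. By Lemma 1, $\lceil X_d\rceil$ is a tolerable superset of $d$, so $d=\lceil X_d\rceil\supseteq R$. Let $d'\supseteq\mathrm{act}(d)$ be tolerable.

Under the inclusion convention, $\mathrm{act}(d)=d$, so maximality gives $d'=d$.

Under the original convention, suppose that $(p,q)\in d'\setminus d$. Since $(p,q)\notin\lceil X_d\rceil$, we have $S_d(p)\neq\emptyset$. Thus some run in $Runs(d)$ can be extended by $(p,q)$. By (1), $Runs(d)\subseteq Runs(d')$, and the extended run shows that the inclusion is strict. This contradicts $d\in\Delta$.

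Conversely, assume the stated condition, and let $d\preceq d'$ with $d'$ tolerable. Under either convention, $\mathrm{act}(d)\subseteq d'\cup R$, and $d'\cup R$ is tolerable. Hence $d'\subseteq d$. This gives $d'\preceq d$, and so $d'=d$. ∎

### Proof of Lemma 3

Throughout the procedure, $g$ is tolerable and $g\subseteq\mathrm{act}(g)$. This holds initially by Lemma 1(b), and it is preserved because $X_g$ only grows.

Let $g$ be the final set and $d=\lceil X_g\rceil$. By Lemma 1, $d$ is tolerable, $X_d=X_g$, and $\mathrm{act}(e)\subseteq g\subseteq\mathrm{act}(d)\subseteq d$. Suppose that $d'\supseteq\mathrm{act}(d)$ is tolerable and $t\in d'\setminus d$. Since $t\notin\lceil X_g\rceil$, its port is live for $g$. Also $t\notin g$, and $g\cup\{t\}\subseteq d'$ is tolerable. The procedure would therefore not have stopped. By Lemma 2, $d\in\Delta$.

If $e\in\Delta$, then Lemma 2 gives $d\subseteq e$, so $d=e$ by the maximality of $d$.

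A transition that fails the tolerability test would fail it again later, so each transition needs at most one test. Each test, and each update of the live ports, is a search in a graph with $O(kn)$ edges. ∎

### Proof of Proposition 1

Lemmas 1 and 2 do not use the finiteness of $K$. The nodes that do not reach $\varepsilon$ in $H$ form a cut $Y$. By hypothesis, $U_Y(q)=K$ for every state $q$ that is not doomed. Hence $\Omega\subseteq\lceil Y\rceil$ is tolerable.

Let $d\in\Delta$. Every doomed $q$ has $U_d(q)=\emptyset$, so $\mathrm{act}(d)\subseteq\Omega$. Lemma 2 gives $\Omega\subseteq d$. Therefore
$$X_d=X_{\mathrm{act}(d)}\subseteq X_\Omega\subseteq X_d,$$
and $d=\lceil X_\Omega\rceil$. This set contains $\Omega$, and it contains a transition $(p,q)$ into a doomed state exactly when $S_\Omega(p)=\emptyset$. Finally, $\Delta$ is nonempty, since $\emptyset$ is tolerable and there are finitely many perturbations. ∎

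### Proof of Theorem 1

The form of the elements is given by Lemma 2. By Lemmas 1 and 3, every output belongs to $\Delta$, and by construction none is repeated.

Preprocessing examines at most $(n+1)^{8k^416^k}$ sets. Each output has at most $2^{k+1}n+2^{k2^k}$ candidates. Each set or candidate needs at most one call to $\mathrm{Complete}$, and a trie detects repetitions in time $O(n)$. This gives the time bounds.

Let $\mathcal D$ be the set of outputs, and fix $d^*\in\Delta$. It remains to prove that $d^*\in\mathcal D$.

Write $X^*=X_{d^*}$, and write $S^*,U^*$ for its labels, so that $d^*=\lceil X^*\rceil$. Put
$$\mathcal S=\{S^*(p)\mid p\text{ is live for }d^*\},$$
$$Z=\{\mathrm{in}(q,\mu)\mid \mu\in S\subseteq U^*(q)\text{ for some }S\in\mathcal S\}.$$
A port is live for $d^*$ exactly when its label is in $\mathcal S$.

Clearly $Z\subseteq X^*$. On a path from $\sigma$ in $H_{d^*}$, every edge outside $H$ has the form $\mathrm{out}(p,\mu)\to\mathrm{in}(q,\mu)$ with $\mu\in S^*(p)\subseteq U^*(q)$, so it ends in $Z$. Taking the last such edge, if there is one, we obtain
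$$X^*={\uparrow}(\{\sigma\}\cup Z).\tag{3}$$

**Step 1: representatives.** We mark some states and ports by the following rules.

- **(R1)** For each $S\in\mathcal S$, $U\subseteq K$, and $\mu,\mu'\in K$: if there are $q,p$ with $U^*(q)=U$, $S^*(p)=S$, and $\mathrm{in}(q,\mu)\leadsto\mathrm{out}(p,\mu')$, mark both members of one such pair.
- **(R2)** For each $S\in\mathcal S$ and $\mu'\in K$: if there is $p$ with $S^*(p)=S$ and $\sigma\leadsto\mathrm{out}(p,\mu')$, mark one such $p$.
- **(R3)** For each $U\subseteq K$ and $\mu\in K$: if there is $q$ with $U^*(q)=U$ and $\mathrm{in}(q,\mu)\leadsto\varepsilon$, mark one such $q$.
- **(R4)** For each marked port $c$ with $S^*(c)\ne\emptyset$, fix $\mu'\in S^*(c)$. Unless $\sigma\leadsto\mathrm{out}(c,\mu')$, use (3) to choose $\mathrm{in}(q,\mu)\in Z$ with $\mathrm{in}(q,\mu)\leadsto\mathrm{out}(c,\mu')$, and mark $q$.

At most $k^24^k+k2^k\le2k^24^k$ ports and at most $4k^24^k$ states are marked. Let $A_S$ be the set of marked ports $p$ with $S^*(p)=S$, and $B_U$ the set of marked states $q$ with $U^*(q)=U$. Define
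$$b=\bigcup\{A_S\times B_U\mid S\in\mathcal S,\ S\subseteq U\subseteq K\}.$$
Then $b\subseteq d^*$, so $b$ is tolerable, and $|b|\le8k^416^k$.

We use two kinds of subsets of $d^*$, called *bundles*.

- An *incoming bundle* is a set $A_S\times\{q\}$ with $S\in\mathcal S$ and $S\subseteq U^*(q)$.
- An *outgoing bundle* is a set $\{p\}\times B_U$ with $p$ live for $d^*$ and $S^*(p)\subseteq U$.

The set $b$ is a union of incoming bundles.

**Claim 1.**

(a) *For $S\in\mathcal S$ and $\mu'\in S$, some $c\in A_S$ has $\mathrm{out}(c,\mu')\in X_b$.*

(b) *Every marked port is live for every tolerable perturbation that contains $b$.*

(c) *If $e$ contains all incoming bundles, then $X^*\subseteq X_e$.*

*Proof.* (a) Consider any path in $H_{d^*}$ from $\sigma$ to a node $\mathrm{out}(p,\mu')$. We show that $\mathrm{out}(c,\mu')\in X_b$ for some $c\in A_{S^*(p)}$, by induction on the number of edges of the path outside $H$.

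If there are none, (R2) provides $c$. Otherwise, let $\mathrm{out}(p_0,\mu)\to\mathrm{in}(q,\mu)$ be the last one. By induction, some $c_0\in A_{S^*(p_0)}$ has $\mathrm{out}(c_0,\mu)\in X_b$. By (R1), there are $\tilde q\in B_{U^*(q)}$ and $c\in A_{S^*(p)}$ with $\mathrm{in}(\tilde q,\mu)\leadsto\mathrm{out}(c,\mu')$. Since $S^*(p_0)\subseteq U^*(q)$, we have $(c_0,\tilde q)\in b$. Hence $\mathrm{out}(c,\mu')\in X_b$.

(b) Under the inclusion convention there is nothing to prove. Otherwise, each marked port $c$ has $S^*(c)\neq\emptyset$. By (a) and the definition of $b$, every node $\mathrm{in}(q,\mu)\in Z$ with $q$ marked lies in $X_b$. Rule (R4) now gives $S_b(c)\ne\emptyset$. Adding transitions preserves this.

(c) Such an $e$ contains $b$. By (a), its incoming bundles give $Z\subseteq X_e$. Now apply (3). □

**Step 2: a comparison cut.** Let $d\in\Delta$ contain $b$. For $S\in\mathcal S$ and $U\subseteq K$, put
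$$\varphi(S)=\bigcup_{c\in A_S}S_d(c),\qquad \psi(U)=\bigcap_{q\in B_U}U_d(q),$$
where an empty intersection is $K$. Since $d=\lceil X_d\rceil$, for every state $q$ and port $p$,
$$A_S\times\{q\}\subseteq d\iff\varphi(S)\subseteq U_d(q),\qquad \{p\}\times B_U\subseteq d\iff S_d(p)\subseteq\psi(U).\tag{4}$$
Since $b\subseteq d$,
$$S\subseteq U\ \Longrightarrow\ \varphi(S)\subseteq\psi(U).\tag{5}$$
Define
$$C={\uparrow}\big(\{\sigma\}\cup\{\mathrm{in}(q,\mu)\mid q\in Q,\ \mu\in\psi(U^*(q))\}\big).$$
The algorithm does not know $C$. We use it only in the analysis.

**Claim 2.** *$C$ is a cut. For all states $q$ and all ports $p$ that are live for $d^*$,*
$$\psi(U^*(q))\subseteq U_C(q),\qquad S_C(p)\subseteq\varphi(S^*(p)).\tag{6}$$

*Proof.* We do not have $\sigma\leadsto\varepsilon$, because $T|f\models P$. Suppose that $\mathrm{in}(q,\mu)\leadsto\varepsilon$ with $\mu\in\psi(U^*(q))$. By (R3), some $\tilde q\in B_{U^*(q)}$ has $\mathrm{in}(\tilde q,\mu)\leadsto\varepsilon$. The definition of $\psi$ gives $\mathrm{in}(\tilde q,\mu)\in X_d$, contradicting the tolerability of $d$. Hence $C$ is a cut.

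The first inclusion holds by definition. For the second, let $\mathrm{out}(p,\mu')\in C$. There are two cases.

- If $\sigma\leadsto\mathrm{out}(p,\mu')$, then (R2) gives $c\in A_{S^*(p)}$ with $\mathrm{out}(c,\mu')\in X_d$.
- Otherwise, $\mathrm{in}(q,\mu)\leadsto\mathrm{out}(p,\mu')$ for some $q$ and $\mu\in\psi(U^*(q))$. Then (R1) gives $\tilde q\in B_{U^*(q)}$ and $c\in A_{S^*(p)}$ with $\mathrm{in}(\tilde q,\mu)\leadsto\mathrm{out}(c,\mu')$. As $\mathrm{in}(\tilde q,\mu)\in X_d$, again $\mathrm{out}(c,\mu')\in X_d$.

In both cases $\mu'\in\varphi(S^*(p))$. □

Combining (5) and (6), for every incoming bundle $A_S\times\{q\}$ and every outgoing bundle $\{p\}\times B_U$ we have, respectively,
$$\varphi(S)\subseteq U_C(q)\qquad\text{and}\qquad S_C(p)\subseteq\psi(U).\tag{7}$$

**Claim 3.** *Let $Y$ be a cut with $X_d\cap C\subseteq Y\subseteq X_d\cup C$. Let $S\in\mathcal S$ and $U\subseteq K$, and let $q$ be a state and $p$ a port.*

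(a) *If $\varphi(S)\subseteq U_Y(q)$, then $A_S\times\{q\}\subseteq\lceil Y\rceil$.*

(b) *If $S_Y(p)\subseteq\psi(U)$, then $\{p\}\times B_U\subseteq\lceil Y\rceil$.*

(c) *Every bundle contained in $d$ is contained in $\lceil Y\rceil$. In particular, $b\subseteq\lceil Y\rceil$.*

*Proof.* For $c\in A_S$, (6) gives $S_Y(c)\subseteq S_d(c)\cup S_C(c)\subseteq\varphi(S)$. This proves (a).

For $\tilde q\in B_U$, (6) gives $U_Y(\tilde q)\supseteq U_d(\tilde q)\cap U_C(\tilde q)\supseteq\psi(U)$. This proves (b).

If an incoming bundle $A_S\times\{q\}$ lies in $d$, then (4) and (7) give $\varphi(S)\subseteq U_d(q)\cap U_C(q)\subseteq U_Y(q)$, so (a) applies. If an outgoing bundle $\{p\}\times B_U$ lies in $d$, they give $S_Y(p)\subseteq S_d(p)\cup S_C(p)\subseteq\psi(U)$, so (b) applies. □

**Step 3: acquiring all bundles.** By Claim 1(b), $b\subseteq\mathrm{act}(b)$. Thus $\mathrm{Complete}(b)\in\mathcal D$ contains $b$. Among the members of $\mathcal D$ that contain $b$, choose $d$ containing the most incoming bundles and, subject to that, the most outgoing bundles. Define $\varphi$, $\psi$, and $C$ from this $d$.

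Suppose that an incoming bundle $A_S\times\{q\}$ is not contained in $d$. Consider the Grow candidate
$$Y=X_d\cup{\uparrow}\{\mathrm{in}(q,\mu)\mid\mu\in\varphi(S)\}.$$
By (7), $X_d\subseteq Y\subseteq X_d\cup C$, so $Y$ is a cut. By Claim 3(a) and (c), $\lceil Y\rceil$ contains the missing bundle and all incoming bundles contained in $d$. These start at marked ports, so by Claim 1(b) they lie in $\mathrm{act}(\lceil Y\rceil)$. Hence $\mathrm{Complete}(\lceil Y\rceil)\in\mathcal D$ contains $b$ and more incoming bundles than $d$, a contradiction. So $d$ contains all incoming bundles.

Suppose next that an outgoing bundle $\{p\}\times B_U$ is not contained in $d$. Consider the Shrink candidate
$$Y=X_d\setminus{\downarrow}\{\mathrm{out}(p,\mu)\mid\mu\notin\psi(U)\}.$$
By (7), $C$ contains no node $\mathrm{out}(p,\mu)$ with $\mu\notin\psi(U)$. Since ${\uparrow}C=C$, it contains no node that reaches one of them. Thus $X_d\cap C\subseteq Y\subseteq X_d$. Also ${\uparrow}Y=Y$, so $Y$ is a cut.

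By Claim 3(b) and (c), $\lceil Y\rceil$ contains the missing bundle and all bundles contained in $d$. In particular, it contains all incoming bundles. By Claim 1(c), every port that is live for $d^*$ is live for $\lceil Y\rceil$. All these bundles therefore lie in $\mathrm{act}(\lceil Y\rceil)$, and hence in $\mathrm{Complete}(\lceil Y\rceil)\in\mathcal D$. This again contradicts the choice of $d$. So $d$ contains every bundle.

**Step 4: recovering the target.** We show that, for nonempty $S\in\mathcal S$ and every state $q$,
$$\varphi(S)\subseteq U_d(q)\iff S\subseteq U^*(q).\tag{8}$$

If $S\subseteq U^*(q)$, then $A_S\times\{q\}$ is an incoming bundle. It lies in $d$, and (4) gives the left side.

Conversely, let $\varphi(S)\subseteq U_d(q)$, and consider the cut $Y=X_d\cup C$. Take any $(p,q')\in\mathrm{act}(d^*)$, and put $U=U^*(q')$. Then $\{p\}\times B_U$ is an outgoing bundle, so it lies in $d$. By (4), (7), and (6),
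$$S_Y(p)=S_d(p)\cup S_C(p)\subseteq\psi(U)\subseteq U_C(q')\subseteq U_Y(q').$$
Hence $\mathrm{act}(d^*)\subseteq\lceil Y\rceil$. As $\lceil Y\rceil$ is tolerable, Lemma 2 gives $\lceil Y\rceil\subseteq d^*$. By Claim 3(a), $A_S\times\{q\}\subseteq\lceil Y\rceil\subseteq d^*$. The set $A_S$ is nonempty by Claim 1(a), so $S\subseteq U^*(q)$. This proves (8).

Now define
$$\theta(W)=\bigcup\{S\in\mathcal S\mid\varphi(S)\subseteq W\}.$$
By (8), $\{\mathrm{in}(q,\mu)\mid q\in Q,\ \mu\in\theta(U_d(q))\}=Z$. By (3), the Relabel candidate of $d$ for $\theta$ is $X^*$. Finally, Lemma 3 gives $\mathrm{Complete}(\lceil X^*\rceil)=\mathrm{Complete}(d^*)=d^*$. Therefore $d^*\in\mathcal D$. ∎

### Proof of Corollary 1

Under the inclusion convention, the proofs of Lemmas 1–3 and Theorem 1 use only these facts about $H$:

- it has the nodes of Definition 2 and $O(kn)$ edges, including those of type 4;
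- $\varepsilon$ is not reachable from $\sigma$;
- the admissible perturbations are those with $\varepsilon\notin X_d$.

Let $K$ be the disjoint union of $Q_C\times(Q_P\setminus\{err\})$, $Q_{env}\setminus\{err\}$, and $\{\bot\}$. The first part tracks the controller composed with the property, and the second tracks the constraint.

Join $\sigma$ to $\mathrm{in}(q_0,\mu)$ for the initial environment state $q_0$ and the initial value $\mu$ of each of these two parts. Whenever a part moves from $\mu$ to $\mu'$ on action $a$, add $\mathrm{in}(q,\mu)\to\mathrm{out}((q,a),\mu')$ for all $q$, taking $\mu'=\bot$ if the move reaches an error state. Add $\mathrm{in}(q,\bot)\to\varepsilon$ for all $q$, and add the edges of type 4.

Then $\varepsilon\notin X_d$ exactly when the perturbed closed loop satisfies the property and the perturbed environment satisfies the constraint. By [2, Definition 5], the safety envelope consists of the inclusion-maximal such $d$. ∎

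### Proof of Lemma 4

If $\Delta=\{d\}$, then every tolerable $d_i$ satisfies $d_i\preceq d$. By (1), $\mathrm{act}(d_1)\cup\mathrm{act}(d_2)\subseteq d\cup R$, so this union is tolerable.

Conversely, let $d_1,d_2\in\Delta$, and suppose that $e=\mathrm{act}(d_1)\cup\mathrm{act}(d_2)$ is tolerable. By (1) and maximality, $Runs(d_1)=Runs(e)=Runs(d_2)$. Induction on the length of a finite run shows that $Runs(d_1\cup d_2)$ is the same set, as in [1, Proposition 1]. Hence $d_1\cup d_2$ is tolerable, and maximality gives $d_1=d_1\cup d_2=d_2$. ∎

### Proof of Theorem 2

**Membership.** By Lemma 4, two perturbations certify that $|\Delta|\neq1$. For invariance, tolerability and $\mathrm{act}$ are computed by searching $H_d$. For termination, build $H_d$ with a monitor that never rejects, and test whether its reachable part is acyclic. Both checks take polynomial time.

**The source problem.** In Multicolored Clique, we are given a graph whose vertex set $V$ is partitioned into nonempty sets $V_1,\dots,V_r$. We ask for a clique with one vertex in each part. This problem is NP-complete. Under ETH, it has no algorithm with running time $g(r)|V|^{o(r)}$ for any computable $g$ ([9]; [10, Chapters 13–14]).

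Say that two vertices *clash* if they lie in different parts and are not adjacent. We may assume that some pair clashes. We construct a system with $|\Delta|\ge2$ exactly when the clique exists. It has a common part and a *filter*, which differs between (a) and (b).

**The common part.** Let $L=V\cup\{h_0,\dots,h_r\}$, with levels $\lambda(h_i)=2i$ and $\lambda(v)=2i-1$ for $v\in V_i$. The states are those in $L$, an initial state $s$, and two states $\tau$ and $bad$. The actions are $go$, $aux$, and $crash$. The relation $R$ contains:

- $(s,aux,h_0)$;
- $(\tau,aux,h_i)$ for $0\le i<r$;
- $(v,aux,v')$ whenever $v$ and $v'$ clash;
- $(x,crash,bad)$ for every state $x$, including $bad$ and the filter states added below.

The controller has initial memory value $\iota$, further values $0,\dots,6$, and the following rules.

| State read | Memory | Enabled action | New memory |
|---|---|---|---|
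| $s$ | $\iota$ | $aux$ | $0$ |
| $h_0$ | $0$ | $go$ | $1$ |
| $x\in L\setminus\{h_0,h_r\}$ | $1$ | $go$ | $1$ |
| $h_r$ | $1$ | $aux$ | $2$ |
| $\tau$ | $2$ | $aux$ | $3$ |
| $h_i$, $i<r$ | $3$ | $go$ | $4$ |
| $v\in V$ | $4$ | $aux$ | $5$ |
| $v\in V$ | $5$ | $go$ | $6$ |

A pair of a state and a memory value is *fatal* if it has no rule, either here or in the filter. At a fatal pair, the controller enables only $crash$ and keeps its memory value. A run that reaches such a pair can be continued to loop in $bad$ forever. In case (a) we take $Q_{inv}=Q\setminus\{bad\}$, so this continuation violates the property in both cases.

Put
$$F=\{(x,go,y)\mid x,y\in L,\ \lambda(y)=\lambda(x)+1\},\qquad t^*=(h_r,aux,\tau).$$
The filter adds initial states, and we call the runs from these states *filter runs*. It will have three properties.

- **(F1)** If $d$ is tolerable, every transition $(x,go,y)\in d$ with $x\in L$ belongs to $F$.
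- **(F2)** If $d$ is tolerable, its filter runs use only transitions in $F\cup R$.
- **(F3)** If $d\subseteq F\cup\{t^*\}$, its filter runs are finite and reach no fatal pair.

**The filter for (a).** Let $\ell=\lceil\log_2(2r+2)\rceil$, and let $j[i]$ denote the $i$-th of the $\ell$ binary digits of $j$. For $1\le i\le\ell$, add an initial state $s_i$ and memory values $\beta_i,\alpha_{i,0},\alpha_{i,1}$. Add $(s_i,aux,x)$ to $R$ for all $x\in L$, and add these rules.

| State read | Memory | Enabled action | New memory |
|---|---|---|---|
| $s_i$ | $\iota$ | $aux$ | $\beta_i$ |
| $x\in L$ | $\beta_i$ | $go$ | $\alpha_{i,(\lambda(x)+1)[i]}$ |
| $y\in L$ | $\alpha_{i,\lambda(y)[i]}$ | none | unchanged |

If $(x,go,y)\in d$ with $x\in L$, then $s_i\,aux\,x\,go\,y$ is a run for every $i$. All these runs avoid fatal pairs exactly when $y\in L$ and $\lambda(y)=\lambda(x)+1$. This proves (F1).

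Suppose that $d$ is tolerable or that $d\subseteq F\cup\{t^*\}$. In either case, the first step of a filter run enters $L$ and so lies in $R$. The second step lies in $F$, after which no action is enabled. This proves (F2) and (F3).

The resulting system has three actions and memory size $3\ell+8$.

**The filter for (b).** Define
$$J_+=\{(x,y)\in L^2\mid\lambda(y)\le\lambda(x)+1\},\qquad J_-=\{(x,y)\in L^2\mid\lambda(y)\ge\lambda(x)+1\}.$$
For each sign $z\in\{+,-\}$, add an initial state $s_z$, actions $a_z,b_z$, and memory values $\gamma_z,\delta_z$. Add $(s_z,aux,x)$ to $R$ for all $x\in L$. For each $(x,y)\in L^2$, add $(x,b_z,y)$ to $R$ if $(x,y)\in J_z$, and add $(y,a_z,x)$ otherwise. Add these rules.

| State read | Memory | Enabled actions | New memory |
|---|---|---|---|
| $s_z$ | $\iota$ | $aux$ | $\gamma_z$ |
| $x\in L$ | $\gamma_z$ | $go,\ b_z$ | $\delta_z$ |
| $y\in L$ | $\delta_z$ | $a_z$ | $\gamma_z$ |

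Let $d$ be tolerable. After its initial state, a filter run stays in $L$, since it would otherwise reach a fatal pair. Its first step therefore lies in $R$.

Suppose that $(x,c,y)\in d$ with $x\in L$ and $c\in\{go,b_z\}$. Then $s_z\,aux\,x\,c\,y$ is a run, so $y\in L$. If $(x,y)\notin J_z$, then $(y,a_z,x)\in R$, and the run can alternate between $x$ and $y$ forever. Hence $(x,y)\in J_z$. For $c=go$ this holds for both signs, which proves (F1). For $c=b_z$ it shows that the transition is in $R$.

If a filter run uses a transition $(y,a_z,x)\notin R$, then $(x,b_z,y)\in R$, and again the run can be continued forever. This completes the proof of (F2).

For (F3), let $d\subseteq F\cup\{t^*\}$. After its initial state, a filter run stays in $L$ and meets no fatal pair. Consider two consecutive steps $x\to y\to x'$, where $x$ is read with memory $\gamma_z$. Then $(x,y)\in J_z$ and $(x',y)\notin J_z$. For $z=+$ this gives $\lambda(x')<\lambda(x)$, and for $z=-$ it gives $\lambda(x')>\lambda(x)$. So the run is finite.

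The resulting system has seven actions and memory size $12$.

**Correctness.** The rest of the argument applies to both filters. The perturbation $F$ is tolerable. Its filter runs are covered by (F3), and its runs from $s$ climb the levels and stop at $h_r$ at the latest. In particular, $T|f\models P$. Since every $V_i$ is nonempty, we also have $F\subseteq\mathrm{act}(F)$.

Let $d$ be tolerable, and consider a run from $s$. It must first enter $h_0$, the only state with a rule for memory $0$. By (F1), it then climbs one level per step. From $h_r$ it can only enter $\tau$, the only state with a rule for memory $2$. So either the run uses only $F\cup R$, or its path begins with
$$s\,h_0\,v_1\,h_1\dots v_r\,h_r\,\tau,\qquad v_i\in V_i.\tag{9}$$

Suppose that $v_i$ and $v_j$ in (9) clash. The prefix (9) can then be continued by
$$\tau\xrightarrow{aux}h_{i-1}\xrightarrow{go}v_i\xrightarrow{aux}v_j\xrightarrow{go}h_j,$$
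because both $go$ transitions already occur in (9) and both $aux$ transitions are in $R$. The last state is read with memory $6$, which is fatal. Hence, for tolerable $d$, the vertices in (9) form a clique.

If there is no multicolored clique, this observation and (F2) give $\mathrm{act}(d)\subseteq F\cup R$ for every tolerable $d$. Lemma 4 then gives $|\Delta|=1$.

If $v_1,\dots,v_r$ is a multicolored clique, let
$$d_1=\{t^*\}\cup\{(h_{i-1},go,v_i),\ (v_i,go,h_i)\mid1\le i\le r\}.$$
A run from $s$ follows (9). It can then visit some $h_{i-1}$, then $v_i$, and then a vertex $v$ that clashes with $v_i$. This $v$ is outside the clique, so no $go$ transition leaves it, and the run ends without meeting a fatal pair. Together with (F3), this shows that $d_1$ is tolerable. Also $t^*\in\mathrm{act}(d_1)$.

On the other hand, $F\cup\{t^*\}$ is not tolerable, since it has a path (9) through a clashing pair. Thus $\mathrm{act}(F)\cup\mathrm{act}(d_1)$ is not tolerable, and Lemma 4 gives $|\Delta|\ge2$.

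Both constructions take polynomial time. In case (a), $|Q|>r$, so the memory size $3\ell+8$ is $O(\log|Q|)$. This proves coNP-hardness in both cases.

**Consequences for computing $\Delta$.** Given an algorithm that computes $\Delta$, run it for the time that its bound allows when $|\Delta|=1$. It halts within that time with a single output exactly when $|\Delta|=1$. An output-polynomial algorithm would therefore imply $\mathsf P=\mathsf{NP}$.

In case (a), $k=3\ell+8$, so $2^{k/3}=\Theta(r)$, and $n=O(|V|^2)$. A running time of $g(k)(n|\Delta|)^{o(2^{k/3})}$ would solve Multicolored Clique in time $g'(r)|V|^{o(r)}$ for a computable $g'$, contradicting ETH. ∎
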